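# The Exact Price of Nesting in Nonparametric Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested nonparametric instrumental variable regression (nested NPIV) solves an ill posed equation whose right side comes from another one. Meza and Singh gave mean square rates over general function spaces. The exponents of the two equations multiply, unless several operator conditions hold. We determine the price of nesting at every joint law of regressors and instruments, in terms of a regularized canonical correlation. Up to approximation error, one estimator pays this price in addition to the ordinary NPIV rate, without knowing the law. No estimator pays less uniformly over refinements of that law. We then give a necessary and sufficient condition for ill posedness not to compound: the operator that couples the equations must split into two parts, one factoring through each equation. Relative well posedness is a special case, and by itself it already yields the ordinary NPIV rate.

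## 1 Introduction and related work

Proxy variable methods identify mediated and time varying treatment effects through linked integral equations (Dukes et al., 2023; Ying et al., 2023). Define the contractions
$$Sg=\mathbb E\{g(A)|C'\},\qquad Th=\mathbb E\{h(B)|C\},\qquad Jg=\mathbb E\{g(A)|C\}$$
between $\mathbb L_2$ spaces. The NPIV $g_0$ and the nested NPIV $h_0$ are the minimal norm solutions of
$$Sg_0=\mathbb E(Y|C'),\qquad Th_0=Jg_0 .$$
We call $J$ the *coupling*, and we call the law of $(A,B,C,C')$ the *design*.

Meza and Singh (2025) proved mean square rates for $h_0$ over general function spaces with critical radius $\delta_n$. Suppose $g_0$ and $h_0$ satisfy source conditions of orders $\beta',\beta\in(0,1]$, and write
$$\gamma'=\frac{\beta'}{1+\beta'},\qquad \gamma=\frac{\beta}{1+\beta}.$$
Their Theorem 1 gives the compounded rate $\delta_n^{2\gamma\gamma'}$. Their Theorem 2 replaces the product by a minimum. It assumes relative well posedness, relative completeness, a closed range for $S$, an alignment condition, and a third source condition, whose exponent we denote by $\gamma''$. A closed range makes $S$ boundedly invertible off its null space, so that theorem excludes every compact first stage operator of infinite rank.

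We ask how much nesting costs at a given design, and for exactly which designs compounding can be avoided.

**Contributions.** Our main contribution is an explicit function of the design, $\operatorname{price}(\delta)$, that answers the first question. It appears in an upper bound that places no condition on the operators (Theorem 1), and in a lower bound that holds at every design (Theorem 2).

Our second contribution answers the second question. Compounding is avoided if and only if the coupling *splits*, meaning $J=MS+TN$ for bounded operators $M$ and $N$ (Theorem 3).

| Condition on the design | Meza and Singh | This paper |
|---|---|---|
| None | $\delta_n^{2\gamma\gamma'}$ | $\delta_n^{2\gamma}+\operatorname{price}(\delta_n)$ |
| Splitting | $\delta_n^{2\gamma\gamma'}$ | $\delta_n^{2\min(\gamma,\gamma')}$ |
| Relative well posedness alone | $\delta_n^{2\gamma\gamma'}$ | $\delta_n^{2\gamma}$ |
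| All conditions of their Theorem 2 | $\delta_n^{2\min(\gamma,\gamma',\gamma'')}$ | $\delta_n^{2\gamma}$ |

In the last two rows, the space used to estimate $h_0$ only has to contain $h_0$. In the first two rows, it must also accommodate the way the solution moves when $g_0$ is perturbed. Section 4 makes this precise.

**Related work.** Ai and Chen (2007) studied series estimators for systems with different instruments in different equations. We use the adversarial loss of Dikkala et al. (2020), as Meza and Singh do. For a single equation, Bennett et al. (2023) proved the rate $\delta_n^{2\gamma}$, Tan and Syrgkanis (2026) made it adaptive to $\beta$, and Shen et al. (2026) extended the analysis to equations without solutions. Chen and Reiss (2011) gave single equation lower bounds.

For linked equations, Miao et al. (2022) bound error propagation using local and one step measures of ill posedness. Bai et al. (2026) study inference with three linked bridge functions. Brandt and Horn (2026) obtain a product of exponents when regularizing a composition of two known operators. To our knowledge, these works contain neither a sharp price for each design nor a necessary and sufficient condition against compounding.

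Several ingredients are borrowed. Raising a loss to a low power so that a fixed weight suffices is exact penalization (Burger and Osher, 2004); compare the square root lasso (Belloni et al., 2011). Lemma A.2 is a variational source condition in the tradition of Hofmann et al. (2007). For matrices, splitting is Roth's (1952) criterion for decoupling a triangular system. The implication (ii)$\Rightarrow$(i) in Theorem 3 is a result of Pisier (see Xu, 2006, Proposition 5.1, and Pisier and Shlyakhtenko, 2002, Proposition 1.7). What is new there is the equivalence with a statistical rate.

**Structure.** Section 2 gives examples and Section 3 defines the estimator. Section 4 states the main results. Section 5 treats inference and Section 6 concludes. Proofs are in the appendices.

## 2 Examples

We return to three designs throughout.

**Example 1 (Gaussian data).** Let $(A,B,C,C')$ be jointly normal standardized scalars. Write $\rho'=\operatorname{corr}(A,C')$, $\rho_A=\operatorname{corr}(A,C)$, and $\rho_B=\operatorname{corr}(B,C)$. Then $S$, $J$, and $T$ multiply the $j$th Hermite polynomial by $(\rho')^j$, $\rho_A^j$, and $\rho_B^j$. The range of $S$ is not closed when $0<|\rho'|<1$.

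**Example 2 (Noisy measurements).** On the circle, let $C$ be uniform, and set $A=C+\epsilon_A$, $B=C+\epsilon_B$, and $C'=A+\epsilon'$ with independent symmetric errors. All three operators are diagonal in the Fourier basis. Suppose the multipliers of $J$, $S$, and $T$ at frequency $j\ge0$ have magnitudes of order $(1+j)^{-r}$, $(1+j)^{-s}$, and $(1+j)^{-t}$, where $r\geq0$ and $s,t>0$.

**Example 3 (Stylized proxy mediation).** Let a latent confounder $U$ be uniform on the circle. A mediator $V$ takes finitely many values, with smooth positive probabilities $p_v(u)=\mathbb P(V=v|U=u)$. The outcome proxy is $W=U+\epsilon$, where $\epsilon$ is independent of $(U,V)$ and has Fourier coefficients $(1+j^2)^{-1}$. Set $A=(V,W)$ and $B=W$. The instrument $C$ is independent of $A$ given $U$, and $C'$ is arbitrary.

## 3 A nested NPIV estimator over general spaces

We observe $n$ independent copies of $(Y,A,B,C,C')$, with values in standard Borel spaces. Let $\mathcal G,\mathcal H$ be hypothesis spaces and let $\mathcal F',\mathcal F$ be spaces of test functions. The adversarial losses are
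$$L_n'(g)=\sup_{f'\in\mathcal F'}\mathbb E_n[2\{g(A)-Y\}f'(C')-f'(C')^2],$$
$$L_n(g,h)=\sup_{f\in\mathcal F}\mathbb E_n[2\{h(B)-g(A)\}f(C)-f(C)^2].$$

The best ridge weight for the second stage depends on how much first stage error passes through the coupling, which is unknown. We therefore fix the weight and raise the loss to a power.

**Algorithm 1 (Nested NPIV with powered losses).** Compute
$$\hat g\in\arg\min_{g\in\mathcal G}\ \big[25\,L_n'(g)^{\gamma'}+\mathbb E_n\{g(A)^2\}\big],$$
$$\hat h\in\arg\min_{h\in\mathcal H}\ \big[25\,L_n(\hat g,h)^{\gamma}+\mathbb E_n\{h(B)^2\}\big].$$

Both steps use the same data. The algorithm uses the source orders, as does the tuning of Meza and Singh. It uses neither $\delta_n$ nor any feature of the design, and the spaces need not be convex. We assume that minimizers exist and that suprema are measurable.

## 4 Main result: Mean square rates at every design

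We write $\|\cdot\|$ for $\mathbb L_2$ norms and operator norms. The symbol $\lesssim$ hides a constant that depends only on $(\beta,\beta')$.

### 4.1 How much ill posedness compounds

**Standard assumptions.** We place source, closedness, and critical radius conditions.

**Assumption 1 (Source).** $g_0=(S^*S)^{\beta'/2}w'$ and $h_0=(T^*T)^{\beta/2}w$, where $\beta',\beta\in(0,1]$ and $\|w'\|,\|w\|\le1$.

An order above one implies order one, since the operators are contractions.

**Assumption 2 (Closedness).** $g_0\in\mathcal G$ and $0\in\mathcal F$. For all $g\in\mathcal G$ and $h\in\mathcal H$, we have $S(g-g_0)\in\mathcal F'$ and $Th-Jg\in\mathcal F$.

For a class $\mathcal Q$, let $\mathcal R_n(\mathcal Q,\varepsilon)$ be the expected supremum of the absolute Rademacher average over $\{aq:a\in[0,1],\ q\in\mathcal Q,\ \|aq\|\le\varepsilon\}$.

**Assumption 3 (Critical radius).** The outcome $Y$ and all members of the four spaces are bounded in absolute value by $b$. Let $\mathcal Q$ consist of the functions
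$$(g-Y)f',\quad (h-g)f,\quad (f')^2,\quad f^2,\quad g^2-\tilde g^2,\quad h^2-\tilde h^2,$$
each divided by $2b^2$, as the arguments range over their spaces. The number $\delta_n\in(0,1)$ satisfies $\mathcal R_n(\mathcal Q,\delta_n/b)\le(\delta_n/b)^2$ and $n\delta_n^2\ge b^2\log(1/\zeta)$, where $\zeta\in(0,1)$.

This list of products differs slightly from that of Meza and Singh. Its metric entropy is controlled by the sum of the entropies of the four spaces, so the usual entropy calculations apply.

**New quantity: The price of nesting.** For $\mu',\mu>0$, define
$$\Lambda(\mu',\mu)=\big\|(TT^*+\mu)^{-1/2}J(S^*S+\mu')^{-1/2}\big\|.$$
Equivalently,
$$\Lambda(\mu',\mu)^2=\sup_{f,g\neq0}\frac{[\mathbb E\{f(C)g(A)\}]^2}{(\|T^*f\|^2+\mu\|f\|^2)(\|Sg\|^2+\mu'\|g\|^2)}.\tag{1}$$
This regularized canonical correlation is large when a direction that $S$ barely detects is sent by $J$ to a direction that $T$ barely reaches.

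For $\delta\in(0,1)$, put $\mu'_\delta=\delta^{2/(1+\beta')}$ and define
$$\operatorname{price}(\delta)=\min_{\mu>0}\ \max\{\mu^\beta,\ \delta^2\Lambda(\mu'_\delta,\mu)^2\}.$$
The first entry increases from zero to infinity, while the second is positive, continuous, and nonincreasing. So they cross at a unique point $\mu_\delta$, and $\operatorname{price}(\delta)=\mu_\delta^\beta$. The trivial bound $\Lambda^2\le(\mu'\mu)^{-1}$ gives $\operatorname{price}(\delta)\le\delta^{2\gamma\gamma'}$, which is the compounded rate. In particular, $\mu_\delta<1$.

Let $h_{\mu,g}=(T^*T+\mu)^{-1}T^*Jg$ be the population ridge solution with input $g$. Its approximation error is
$$\operatorname{approx}(\mu,g)=\inf_{h\in\mathcal H}\big\{\|h-h_{\mu,g}\|^2+\mu^{-1}\|T(h-h_{\mu,g})\|^2\big\}.$$

**Theorem 1 (Bound for Algorithm 1).** Suppose Assumptions 1–3 hold, and write $\delta=\delta_n$. With probability at least $1-\zeta$, the following statements hold.

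(a) $\|S(\hat g-g_0)\|^2\lesssim\delta^2$ and $\|\hat g-g_0\|^2\lesssim\delta^{2\gamma'}$.

(b) We have
$$\|\hat h-h_0\|^2+\|T\hat h-J\hat g\|^{2\gamma}\lesssim\delta^{2\gamma}+\inf_{h\in\mathcal H}\big\{\|h-h_0\|^2+\|Th-J\hat g\|^{2\gamma}\big\}.$$
This part holds for any first stage estimate $\hat g\in\mathcal G$, and it does not use the source condition on $g_0$.

(c) For every $\mu>0$,
$$\|\hat h-h_0\|^2\lesssim\delta^{2\gamma}+\mu^\beta+\delta^2\Lambda(\mu'_\delta,\mu)^2+\operatorname{approx}(\mu,\hat g).$$
In particular,
$$\|\hat h-h_0\|^2\lesssim\delta^{2\gamma}+\operatorname{price}(\delta)+\operatorname{approx}(\mu_\delta,\hat g).$$

The first term is the ordinary NPIV rate, which would apply if $g_0(A)$ were observed. The last term vanishes when $\mathcal H$ contains the ridge solution. Shen et al. (2026, Theorem 2) assume such an inclusion at the true input, and Meza and Singh use one when they solve unconstrained first order conditions. We need it at the estimated input.

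The theorem and its proof are unchanged if $\mathbb L_2(A)$ and $\mathbb L_2(B)$ are replaced by closed subspaces containing $\mathcal G$ and $\mathcal H$, with the operators restricted to them. For a linear sieve truncated at $b$, the last term then vanishes once the ridge solution is bounded by $b$.

If we only know that $h_0\in\mathcal H$, a one sided version holds with no approximation error.

**Corollary 1 (Correct specification).** Suppose also that $h_0\in\mathcal H$. On the same event,
$$\|\hat h-h_0\|^2\lesssim\big\{\delta^2\|J(S^*S+\mu'_\delta)^{-1/2}\|^2\big\}^\gamma\le\delta^{2\gamma\gamma'}.$$
For a fixed design with compact $J$ and $\ker S\subset\ker J$, the middle expression is $o(\delta^{2\gamma\gamma'})$ as $\delta\to0$.

**No estimator pays less.** A *refinement* of a design is obtained in two steps. First, append further variables to $B$ and to $C'$. Second, append to all four variables a common, finitely valued covariate that is independent of everything else.

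A refinement leaves the dependence between $A$ and $C$ unchanged given the covariate, and it can only strengthen $S$ and $T$. Hence it never increases $\Lambda$ (Lemma B.1). Source conditions in a refinement refer to its own operators.

**Theorem 2 (Lower bound at every design).** There are universal constants $c_1,c_2>0$ with the following property. Fix any design $P$, any $\beta,\beta'\in(0,1]$, and any $\delta,\zeta\in(0,1)$. Compute $\mu_\delta$ and $\operatorname{price}(\delta)$ under $P$.

Then there is $b<\infty$ such that, for each $n\ge c_1b^2\log(e/\zeta)/\delta^2$, there exist function spaces and a finite family of laws, sharing one refinement of $P$ as their design, for which:

(a) every law satisfies Assumptions 1–3 with $\delta_n=\delta$, and $\sup_{g\in\mathcal G}\operatorname{approx}(\mu_\delta,g)\le\operatorname{price}(\delta)$;

(b) every estimator $\tilde h$, even one that knows the design, satisfies
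$$\mathbb P\{\|\tilde h-h_0\|^2\ge c_2\operatorname{price}(\delta)\}\ge1/7$$
under some law in the family.

In Example 2, one may take $b=1$ for every $\delta$.

Consider all problems whose design refines $P$ and which satisfy (a). By Theorem 1(c), Algorithm 1 attains $\delta^{2\gamma}+\operatorname{price}(\delta)$ uniformly over them. It is therefore minimax rate optimal whenever the price is at least of the order of the ordinary NPIV rate. Otherwise it attains the ordinary NPIV rate.

If the design is known, then $h_{\mu_\delta,\hat g}$ is itself an estimator. By Lemma A.3 and Theorem 1(a), its squared error is $\lesssim\operatorname{price}(\delta)$. With a known design, the minimax rate is thus exactly $\operatorname{price}(\delta)$.

**Example 2 (continued).** If $r\le\min(s,t)$, then $\operatorname{price}(\delta)\asymp\delta^{2\kappa}$ with
$$\kappa=\max\left\{\gamma\,\frac{\beta'+r/s}{\beta'+1},\ \ \gamma'\,\frac{\beta}{\beta+1-r/t}\right\}.$$
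The two entries compare the coupling with the first and second equations. Take $\beta=\beta'=1$ and $(r,s,t)=(3,12,4)$. The earlier rate is $\delta^{1/2}$, Corollary 1 gives $\delta^{5/8}$, and the sharp rate is $\delta^{4/5}$.

### 4.2 When ill posedness does not compound

**An exact condition: Splitting.** We now characterize the designs for which the price never exceeds the order of the slower single equation rate.

**Theorem 3 (Necessary and sufficient condition).** For any design, the following are equivalent.

(i) $J=MS+TN$ for bounded linear operators $M:\mathbb L_2(C')\to\mathbb L_2(C)$ and $N:\mathbb L_2(A)\to\mathbb L_2(B)$.

(ii) There is $K<\infty$ such that, for all square integrable $f$ and $g$,
$$|\mathbb E\{f(C)g(A)\}|\le K\big(\|f\|\,\|Sg\|+\|T^*f\|\,\|g\|\big).$$

(iii) For all $\beta,\beta'\in(0,1]$, $\operatorname{price}(\delta)=O\{\delta^{2\min(\gamma,\gamma')}\}$ as $\delta\to0$.

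(iv) For some $\beta=\beta'\in(0,1]$, $\operatorname{price}(\delta)=O(\delta^{2\gamma})$ as $\delta\to0$.

The two parts of a splitting are harmless for different reasons. The part $MS$ transmits only the projected first stage error, which is small. The part $TN$ transmits the full error, but in a form that inverting $T$ does not amplify.

If the coupling does not split, then $\operatorname{price}(\delta)/\delta^{2\gamma}$ is unbounded for every common source order. By Theorem 2, no estimator then has the uncompounded rate uniformly over refinements.

**Corollary 2 (Rate under splitting).** Suppose Assumptions 1–3 hold, $J=MS+TN$, and $h_0+N(g-g_0)\in\mathcal H$ for all $g\in\mathcal G$. With probability at least $1-\zeta$,
$$\|\hat h-h_0\|^2+\|T\hat h-J\hat g\|^{2\gamma}\lesssim(1+\|M\|)^{2\gamma}\delta_n^{2\gamma}+\|N\|^2\delta_n^{2\gamma'}.$$

The inclusion plays the role of Bellman completeness in reinforcement learning. When $N=0$, it says only that $h_0\in\mathcal H$.

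**Corollary 3 (Relative well posedness alone).** Suppose Assumptions 1–3 hold, $h_0\in\mathcal H$, and $\sup_{\mu'>0}\|(S^*S+\mu')^{-1}J^*J\|\le K^2$. With probability at least $1-\zeta$,
$$\|\hat h-h_0\|^2\lesssim\{(1+K)\delta_n\}^{2\gamma},\qquad\|T(\hat h-h_0)\|^2\lesssim(1+K)^2\delta_n^2 .$$
If $\hat g$ instead minimizes $L_n'$, the same bounds hold with no source condition on $g_0$.

Relative to Theorem 2 of Meza and Singh, this removes the closed range, the alignment condition, and both source conditions on $g_0$. The exponent for $h_0$ also improves whenever $\gamma>\min(\gamma',\gamma'')$.

**Example 1 (continued).** The coupling splits if and only if $|\rho_A|\le\max(|\rho'|,|\rho_B|)$. Relative well posedness requires $|\rho_A|\le|\rho'|$. Thus a strong second equation can substitute for a strong first one.

**Example 2 (continued).** The coupling splits if and only if $r\ge\min(s,t)$.

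**Example 3 (continued).** The coupling splits with $M=0$, however weak the instruments are. The operator $N$ is bounded on Sobolev spaces of every nonnegative integer order. If $\mathcal G$ is a ball in such a space of positive order, and $h_0$ has the same smoothness, then a sufficiently large ball $\mathcal H$ satisfies the inclusion in Corollary 2.

## 5 Semiparametric inference

**Splitting is self dual.** Let $\theta_0=\mathbb E\{Y'h_0(B)\}$ for a bounded observed weight $Y'$. Debiased estimation uses functions $q_0(C)$ and $q_0'(C')$ that solve
$$T^*q_0=\mathbb E(Y'|B),\qquad S^*q_0'=J^*q_0 .$$
This dual problem is a nested NPIV in which $(T^*,S^*,J^*)$ replace $(S,T,J)$.

Imposing relative well posedness on both problems forces both $J=MS$ and $J=TN$. In Example 1, this means $|\rho_A|\le\min(|\rho'|,|\rho_B|)$. By contrast, $J=MS+TN$ gives $J^*=N^*T^*+S^*M^*$. One splitting therefore serves both problems, and the minimum becomes a maximum.

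Define
$$\psi=Y'h(B)+q'(C')\{Y-g(A)\}+q(C)\{g(A)-h(B)\}.$$
Split the sample in half. Run Algorithm 1 for both problems on one half, evaluate $\psi$ on the other, and then exchange the halves. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the $n$ resulting values.

**Proposition 1 (Inference under splitting).** Fix a law under which $\psi$, at the true functions, has positive variance. Suppose the conditions of Corollary 2 hold on each half for both problems, with fixed $(b,M,N)$, a common $\delta_n$, and $\zeta\to0$. Let both exponents equal $\gamma_1$ in the primal problem and $\gamma_2$ in the dual problem. If
$$n^{1/2}\delta_n^{1+\max(\gamma_1,\gamma_2)}\to0,$$
then $n^{1/2}(\hat\theta-\theta_0)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$.

This is the rate requirement of Bennett et al. (2023) for a single equation with source orders at most one. It holds for $\delta_n=o(n^{-1/3})$ when either problem has order one.

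## 6 Discussion

A single operator norm measures how ill posedness compounds at a given design, and an algebraic condition decides whether it compounds at all.

The results have three limits. First, sharpness concerns source orders up to one; for higher orders our upper bounds saturate, as do those of Meza and Singh. Second, the lower bound ranges over refinements, and for a general design the envelope $b$ may depend on $\delta$. The constants in the upper bound do not depend on $b$. Third, the gain from the second equation uses a richness condition on $\mathcal H$. Without it we prove only Corollaries 1 and 3.

## Appendix A. Proof of Theorem 1

Write $\delta=\delta_n$. The letter $c$ denotes universal constants.

### A.1 High probability events

**Lemma A.1 (Losses and penalties).** Under Assumptions 2 and 3, with probability at least $1-\zeta$, for all $g\in\mathcal G$ and $h,\tilde h\in\mathcal H$,
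$$\tfrac12\|Th-Jg\|^2-c\delta^2\le L_n(g,h)\le2\|Th-Jg\|^2+c\delta^2,$$
$$|(\mathbb E_n-\mathbb E)(h^2-\tilde h^2)|\le\tfrac14\|h-\tilde h\|^2+c\delta^2 .$$
On the same event, the first line holds for $L_n'(g)$ with residual $S(g-g_0)$, and the second holds for pairs in $\mathcal G$.

*Proof.* Put $\varepsilon=\delta/b$. Let $Z$ be the supremum of $|(\mathbb E_n-\mathbb E)q|$ over the localized star hull that defines $\mathcal R_n(\mathcal Q,\varepsilon)$. Its members are bounded by one and have variance at most $\varepsilon^2$. Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+c\{\varepsilon(x/n)^{1/2}+x/n\}.$$
Symmetrization gives $\mathbb EZ\le2\varepsilon^2$. Taking $x=\log(1/\zeta)\le n\varepsilon^2$ yields $Z\le c\varepsilon^2$. Rescaling any $q$ with $\|q\|>\varepsilon$, we obtain
$$|(\mathbb E_n-\mathbb E)q|\le c(\varepsilon\|q\|+\varepsilon^2)\quad\text{for all }q\in\mathcal Q.$$

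Before division by $2b^2$, each function in Assumption 3 has norm at most $2bu$, where $u$ is the corresponding one of $\|f'\|$, $\|f\|$, $\|g-\tilde g\|$, and $\|h-\tilde h\|$. Its deviation is therefore at most $c(\delta u+\delta^2)\le u^2/6+c\delta^2$. This proves the claim for the penalties.

It also shows that the empirical criterion in $L_n$ is within $\|f\|^2/2+c\delta^2$ of $2\langle Th-Jg,f\rangle-\|f\|^2$. Maximizing over $f$ gives the upper bound. Choosing $f=Th-Jg\in\mathcal F$ gives the lower bound. The argument for $L_n'$ is the same. ∎

### A.2 Population inequalities

**Lemma A.2 (Source inequality).** For every $d\in\mathbb L_2(B)$,
$$2|\langle h_0,d\rangle|\le\tfrac14\|d\|^2+16\|Td\|^{2\gamma}.$$

*Proof.* Put $x=\|Td\|$ and $y=\|d\|$. Hölder's inequality for the spectral measure of $T^*T$ gives
$$|\langle h_0,d\rangle|\le\|(T^*T)^{\beta/2}d\|\le x^\beta y^{1-\beta}.$$
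If $2x^\beta y^{1-\beta}>y^2/4$, then $y^{1+\beta}<8x^\beta$. In that case
$$2x^\beta y^{1-\beta}\le2x^\beta(8x^\beta)^{(1-\beta)/(1+\beta)}\le16x^{2\gamma}.\qquad∎$$

**Lemma A.3 (Ridge solution).** Let $g\in\mathbb L_2(A)$ and $e=g-g_0$. For all $\mu',\mu>0$,
$$\|h_{\mu,g}-h_0\|^2+\mu^{-1}\|Th_{\mu,g}-Jg\|^2\le2\mu^\beta\|w\|^2+2\Lambda(\mu',\mu)^2\big(\|Se\|^2+\mu'\|e\|^2\big).$$

*Proof.* Put $u=-\mu(T^*T+\mu)^{-1}h_0$ and $v=(TT^*+\mu)^{-1}Je$. Since $Jg=Th_0+Je$,
$$h_{\mu,g}-h_0=u+T^*v,\qquad Th_{\mu,g}-Jg=Tu-\mu v.$$
The terms in $u$ satisfy
$$\|u\|^2+\mu^{-1}\|Tu\|^2=\mu\langle h_0,(T^*T+\mu)^{-1}h_0\rangle\le\|w\|^2\sup_{x\ge0}\frac{\mu x^\beta}{x+\mu}\le\mu^\beta\|w\|^2.$$
The terms in $v$ satisfy
$$\|T^*v\|^2+\mu\|v\|^2=\|(TT^*+\mu)^{-1/2}Je\|^2\le\Lambda(\mu',\mu)^2\big(\|Se\|^2+\mu'\|e\|^2\big).$$
Combine the two using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

### A.3 Algorithm 1

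*Proof of Theorem 1.* Work on the event of Lemma A.1. Both losses are nonnegative, because zero belongs to $\mathcal F$ and $\mathcal F'$.

1. We prove (b). Fix $h\in\mathcal H$, which may depend on the data because Lemma A.1 is uniform. Put $d=\hat h-h$, $R=\|Th-J\hat g\|$, and $\hat R=\|T\hat h-J\hat g\|$. By Lemmas A.1 and A.2,
$$\begin{aligned}\mathbb E_n(\hat h^2-h^2)&\ge\tfrac34\|d\|^2+2\langle h_0,d\rangle+2\langle h-h_0,d\rangle-c\delta^2\\&\ge\tfrac14\|d\|^2-16\|Td\|^{2\gamma}-4\|h-h_0\|^2-c\delta^2.\end{aligned}$$
Since $2\gamma\le1$, we have $\|Td\|^{2\gamma}\le\hat R^{2\gamma}+R^{2\gamma}$. Next, optimality of $\hat h$, Lemma A.1, subadditivity of $x^\gamma$, and $2^\gamma\le\sqrt2$ give
$$\mathbb E_n(\hat h^2-h^2)\le25L_n(\hat g,h)^\gamma-25L_n(\hat g,\hat h)^\gamma\le36R^{2\gamma}-17\hat R^{2\gamma}+c\delta^{2\gamma}.$$
Combining these bounds and using $\delta<1$,
$$\tfrac14\|d\|^2+\hat R^{2\gamma}\le52R^{2\gamma}+4\|h-h_0\|^2+c\delta^{2\gamma}.$$
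The triangle inequality gives (b).

2. We prove (a). Repeat step 1 with $(S,Sg_0,\gamma')$ in place of $(T,J\hat g,\gamma)$, using the comparator $g_0\in\mathcal G$. The result is
$$\|\hat g-g_0\|^2+\|S(\hat g-g_0)\|^{2\gamma'}\le c\delta^{2\gamma'}.$$

3. We prove (c). Since $\mu'_\delta\delta^{2\gamma'}=\delta^2$, part (a) gives
$$\|S(\hat g-g_0)\|^2+\mu'_\delta\|\hat g-g_0\|^2\lesssim\delta^2.$$
Moreover,
$$R^{2\gamma}=(\mu^\beta)^{1-\gamma}(R^2/\mu)^\gamma\le\mu^\beta+R^2/\mu .$$
So the infimum in (b) is at most
$$\mu^\beta+2\operatorname{approx}(\mu,\hat g)+2\big\{\|h_{\mu,\hat g}-h_0\|^2+\mu^{-1}\|Th_{\mu,\hat g}-J\hat g\|^2\big\}.$$
Apply Lemma A.3 with $\mu'=\mu'_\delta$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Refinements

**Lemma B.1 (Monotonicity).** A refinement does not increase $\Lambda(\mu',\mu)$ at any $\mu',\mu>0$.

*Proof.* By Jensen's inequality, appending variables to $C'$ and $B$ can only increase $\|Sg\|$ and $\|T^*f\|$. The numerator of (1) is unchanged. An independent covariate replaces each operator by a direct sum of copies of itself, which preserves $\Lambda$. ∎

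The key observation is that the regularized operators in $\Lambda$ are, up to a factor of two, the unregularized operators of a refinement.

**Lemma B.2 (Ridge regularization as a design).** For $\mu',\mu\in(0,1)$, one can append variables to $C'$ and $B$ so that the new operators satisfy
$$\tilde S^*\tilde S=(1-\mu')S^*S+\mu',\qquad\tilde T\tilde T^*=(1-\mu)TT^*+\mu .$$

*Proof.* Draw $\bar C$ from the conditional law of $C$ given $B$, independently of all other variables given $B$. Toss an independent coin with success probability $\sqrt\mu$. Set $C^\circ=C$ on success and $C^\circ=\bar C$ otherwise. Append $C^\circ$, but not the coin, to $B$.

For either outcome of the coin, $(B,C^\circ)$ has the law of $(B,C)$. The coin is therefore independent of $(B,C^\circ)$, and
$$\tilde T^*f=\mathbb E\{f(C)|B,C^\circ\}=T^*f(B)+\sqrt\mu\,\{f(C^\circ)-T^*f(B)\}.\tag{2}$$
The two terms are orthogonal, so
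$$\|\tilde T^*f\|^2=\|T^*f\|^2+\mu\big(\|f\|^2-\|T^*f\|^2\big).$$
This is the second identity. For the first, repeat the construction with $(A,C',\mu')$ in place of $(C,B,\mu)$. ∎

### B.2 The least favorable family

*Proof of Theorem 2.* Write $\mu'=\mu'_\delta$ and $\mu=\mu_\delta$, so that $\delta^2\Lambda(\mu',\mu)^2=\mu^\beta=\operatorname{price}(\delta)$. Apply Lemma B.2. Since $S$ and $T$ are contractions,
$$\mu'\le\tilde S^*\tilde S\le S^*S+\mu',\qquad\mu\le\tilde T\tilde T^*,\qquad\tfrac12(TT^*+\mu)\le\tilde T\tilde T^*\le TT^*+\mu.\tag{3}$$
Let $c_0\in(0,1)$ be the universal constant fixed in step 4, and put $\eta^2=c_0/64$.

1. *A hard direction.* Bounded functions are dense in $\mathbb L_2(A)$. By the definition of $\Lambda$, there is a bounded function $e$ with
$$\|Se\|^2+\mu'\|e\|^2=\eta^2\delta^2,\qquad\tfrac14\eta^2\mu^\beta\le\|(TT^*+\mu)^{-1/2}Je\|^2\le\eta^2\mu^\beta.$$
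Put $v=(\tilde T\tilde T^*)^{-1}Je$ and $d=\tilde T^*v$. Then $\tilde Td=Je$ and $\|d\|^2=\langle Je,(\tilde T\tilde T^*)^{-1}Je\rangle$. By (3),
$$\|\tilde Se\|^2\le\eta^2\delta^2,\qquad\tfrac14\eta^2\mu^\beta\le\|d\|^2\le2\eta^2\mu^\beta.\tag{4}$$

2. *Source conditions.* By (3) and $(\mu')^{1+\beta'}=\delta^2$,
$$\|(\tilde S^*\tilde S)^{-\beta'/2}e\|^2\le(\mu')^{-\beta'}\|e\|^2\le\eta^2.$$
The range of $\tilde T^*$ is closed and contains $d$, and on it $\tilde T^*\tilde T\ge\mu$. Hence $d=(\tilde T^*\tilde T)^{\beta/2}w$ with $\|w\|^2\le\mu^{-\beta}\|d\|^2\le2\eta^2$.

3. *The laws.* Choose a bounded $\bar d$ with $(1+\mu^{-1})\|\bar d-d\|^2\le\mu^\beta/4$. Take any $b\ge2\max(\|e\|_\infty,\|\bar d\|_\infty)$. Set $\varepsilon=\delta/b$, $c_1=1/c_0$, and $k=\lfloor c_0n\varepsilon^2\rfloor\ge1$. Append an independent covariate $X$ that is uniform on $\{1,\dots,k\}$. The operators act separately at each value of $X$.

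   For $\omega\in\{-1,1\}^k$, put $g_\omega=\omega_Xe$ and $h_\omega=\omega_Xd$. Under the law $P_\omega$, let $Y\in\{-b,b\}$ have conditional mean $\omega_X\tilde Se$ given all other variables. This mean is at most $b/2$ in absolute value. By steps 1 and 2, $(g_\omega,h_\omega)$ are the minimal norm solutions under $P_\omega$, and Assumption 1 holds.

4. *The spaces.* Take $\mathcal G=\{g_\omega\}$ and $\mathcal H=\{\omega_X\bar d\}$, indexed by $\omega$. Take
$$\mathcal F'=\tilde S(\mathcal G-\mathcal G),\qquad\mathcal F=(\tilde T\mathcal H-J\mathcal G)\cup\{0\}.$$
All four spaces are bounded by $b$, and Assumption 2 holds.

   The class $\mathcal Q$ has at most $\exp(ck)$ members. The supremum defining $\mathcal R_n$ is a maximum over one rescaling of each member. Bernstein's maximal inequality therefore gives
$$\mathcal R_n(\mathcal Q,\varepsilon)\le c\{\varepsilon(k/n)^{1/2}+k/n\}.$$
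This is at most $\varepsilon^2$ once $c_0$ is a small enough universal constant. So Assumption 3 holds.

   Apply Lemma A.3 under $P_\omega$ with $g=g_\omega$. In the norm that defines $\operatorname{approx}$, the ridge solution is within squared distance $4\eta^2\mu^\beta\le\mu^\beta/16$ of $h_\omega$. By the choice of $\bar d$, we get $\operatorname{approx}(\mu,g_\omega)\le\mu^\beta$. This quantity depends only on the common design, so (a) follows.

5. *Assouad's argument.* Two random signs with means $m$ and $-m$, where $|m|\le1/2$, have Kullback–Leibler divergence $m\log\{(1+m)/(1-m)\}\le3m^2$. If $\omega$ and $\omega'$ differ in one coordinate, then (4) gives
$$\operatorname{KL}(P_\omega^n,P_{\omega'}^n)\le\frac{3n\|\tilde Se\|^2}{kb^2}\le\frac{6\eta^2}{c_0}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

   Given $\tilde h$, let $\tilde\omega_x$ be the sign for which $\tilde\omega_xd$ is closest to the restriction of $\tilde h$ to $X=x$. Let $H$ be the fraction of incorrect signs. Then $\|\tilde h-h_\omega\|^2\ge H\|d\|^2$.

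   Under a uniform prior on $\omega$, each sign is incorrect with probability at least $1/4$. So $\mathbb E_\omega H\ge1/4$ for some $\omega$. Since $H\le1$, it follows that $\mathbb P_\omega(H\ge1/8)\ge1/7$. By (4), part (b) holds with $c_2=\eta^2/32$.

6. *Example 2.* The original operators are diagonal, so $e$ can be chosen as a multiple of a single cosine. Then so are $v$ and $T^*v$. Hence $\|e\|_\infty\le\sqrt2\,\eta$. By (2), Lemma B.2, and (4),
$$\|d\|_\infty\le\sqrt2\big(\|T^*v\|+\sqrt\mu\,\|v\|\big)\le2\sqrt2\,\|d\|\le4\eta\le\tfrac12.$$
So we may take $\bar d=d$ and $b=1$. ∎

## Appendix C. Proof of Theorem 3

*(i)$\Rightarrow$(iii).* Both $S(S^*S+\mu')^{-1/2}$ and $(TT^*+\mu)^{-1/2}T$ are contractions. Hence
$$\Lambda(\mu',\mu)\le\|M\|\mu^{-1/2}+\|N\|(\mu')^{-1/2}.$$
Take $\mu=\delta^{2/(1+\beta)}$. Then $\mu^\beta=\delta^2/\mu=\delta^{2\gamma}$ and $\delta^2/\mu'_\delta=\delta^{2\gamma'}$, which gives (iii).

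*(iii)$\Rightarrow$(iv).* This is immediate.

*(iv)$\Rightarrow$(ii).* The price is at most one, so there is $K_0\ge1$ with $\operatorname{price}(\delta)\le K_0\delta^{2\gamma}$ for all $\delta\in(0,1)$. Put $\nu=\mu'_\delta$, which ranges over $(0,1)$. Since $\delta^{2\gamma}=\nu^\beta$ and $\delta^2=\nu^{1+\beta}$,
$$\mu_\delta\le K_0^{1/\beta}\nu,\qquad\nu\,\Lambda(\nu,\mu_\delta)^2\le K_0.$$
By (1), it follows that $\nu\Lambda(\nu,\nu)^2\le K_0^{1+1/\beta}=:K_1^2$.

For unit vectors $f$ and $g$, let $m=\max(\|Sg\|,\|T^*f\|)\le1$. Using (1) again,
$$|\langle f,Jg\rangle|\le K_1\nu^{-1/2}(m^2+\nu).$$
Letting $\nu\to m^2$ gives (ii) with $K=2K_1$.

*(ii)$\Rightarrow$(i).* This is Pisier's decomposition, and we include a proof. For a finite tensor $z=\sum_if_i\otimes g_i$, define
$$\ell(z)=\sum_i\langle f_i,Jg_i\rangle,\qquad z_1=\sum_if_i\otimes Sg_i,\qquad z_2=\sum_iT^*f_i\otimes g_i.$$
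Writing $\|\cdot\|_1$ for the trace norm, we claim that
$$|\ell(z)|\le K(\|z_1\|_1+\|z_2\|_1).\tag{5}$$

1. Let $z$ have rank $m\ge1$, and fix $\epsilon>0$. Represent $z$ with $m$ terms and orthonormal $f_i$. Applying a common orthogonal matrix to the families $(f_i)$ and $(g_i)$ preserves $z$. So we may arrange that the $Sg_i$ are mutually orthogonal, and then $\|z_1\|_1=\sum_i\|Sg_i\|$. Multiply $f_i$ by $(\|Sg_i\|+\epsilon/m)^{1/2}$ and divide $g_i$ by the same number. In the new representation,
$$\max\Big(\sum_i\|f_i\|^2,\ \sum_i\|Sg_i\|^2\Big)\le\|z_1\|_1+\epsilon.$$

2. Symmetrically, there is an $m$ term representation $z=\sum_i\tilde f_i\otimes\tilde g_i$ with
$$\max\Big(\sum_i\|T^*\tilde f_i\|^2,\ \sum_i\|\tilde g_i\|^2\Big)\le\|z_2\|_1+\epsilon.$$

3. Both representations have minimal length. Viewing the families as row vectors, we therefore have $\tilde f=fG$ and $\tilde g=gG^{-\top}$ for an invertible matrix $G$. Take a singular value decomposition $G=UDV^\top$. Replace $(f,g)$ by $(fU,gU)$ and $(\tilde f,\tilde g)$ by $(\tilde fV,\tilde gV)$. The four sums of squares are unchanged, and now $\tilde f_i=D_{ii}f_i$ and $\tilde g_i=g_i/D_{ii}$. By (ii),
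$$|\langle f_i,Jg_i\rangle|\le K\big(\|f_i\|\|Sg_i\|+\|T^*\tilde f_i\|\|\tilde g_i\|\big).$$
Sum over $i$, apply the Cauchy–Schwarz inequality, and let $\epsilon\to0$. This proves (5).

4. By (5), the map $(z_1,z_2)\mapsto\ell(z)$ is a well defined functional of norm at most $K$ on a subspace of the $\ell_1$ sum of two trace classes. Extend it by the Hahn–Banach theorem. The dual of the trace class is the space of bounded operators. So there are $M$ and $N$, each of norm at most $K$, such that
$$\langle f,Jg\rangle=\langle f,MSg\rangle+\langle T^*f,Ng\rangle$$
for all $f$ and $g$. This is (i). ∎

## Appendix D. Proofs of corollaries, examples, and Proposition 1

### D.1 Corollaries

Write $e=\hat g-g_0$.

*Proof of Corollary 1.* Take $h=h_0$ in Theorem 1(b). By Theorem 1(a),
$$\|Th_0-J\hat g\|^2=\|Je\|^2\lesssim\delta^2\|J(S^*S+\mu'_\delta)^{-1/2}\|^2.$$
The squared operator norm is at most $1/\mu'_\delta$. It is at least $1/2$, as constant functions show, so this term absorbs $\delta^{2\gamma}$.

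As $\mu'\to0$, the contractions $(\mu')^{1/2}(S^*S+\mu')^{-1/2}$ converge strongly to the projection $\Pi$ onto $\ker S$. If $J$ is compact, their products with $J^*$ converge in norm to $\Pi J^*$. This limit is zero when $\ker S\subset\ker J$. ∎

*Proof of Corollary 2.* Take $h=h_0+Ne$ in Theorem 1(b). Then $Th-J\hat g=-MSe$. Apply Theorem 1(a). ∎

*Proof of Corollary 3.* The norm of the positive operator $J(S^*S+\mu')^{-1}J^*$ equals its spectral radius. That equals the spectral radius of $(S^*S+\mu')^{-1}J^*J$, which is at most $K^2$. Hence
$$\|Jg\|^2\le K^2(\|Sg\|^2+\mu'\|g\|^2).$$
Letting $\mu'\to0$ gives $\|Jg\|\le K\|Sg\|$. As in Douglas (1966), the map $Sg\mapsto Jg$ extends to a bounded operator $M$ with $J=MS$.

Now take $h=h_0$ in Theorem 1(b). Use $\|Je\|\le K\|Se\|\lesssim K\delta_n$ and $\|T(\hat h-h_0)\|\le\|T\hat h-J\hat g\|+\|Je\|$.

If $\hat g$ minimizes $L_n'$, then $L_n'(\hat g)\le L_n'(g_0)$. Lemma A.1 then gives $\|Se\|\le c\delta_n$ without a source condition. ∎

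### D.2 Examples

*Splitting in Examples 1 and 2.* Applied to basis functions, Theorem 3(ii) requires the magnitudes of the multipliers of $J$ to be bounded by a constant times the sum of those of $S$ and $T$. This forces the stated conditions. Conversely, under those conditions, one of the two ratios of multipliers defines a bounded diagonal $M$ or $N$.

*The price in Example 2.* Every $x\in(0,1]$ is within a factor of two of some $(1+j)^{-1}$. So, for $\mu',\mu\le1$,
$$\Lambda(\mu',\mu)^2\asymp\sup_{0<x\le1}\frac{x^{2r}}{\max(x^{2s},\mu')\max(x^{2t},\mu)}=\frac{\min\{(\mu')^{r/s},\mu^{r/t}\}}{\mu'\mu}.$$
The equality holds because the ratio is nondecreasing up to its first breakpoint and, since $r\le\min(s,t)$, nonincreasing afterwards. Thus $\delta^2\Lambda(\mu'_\delta,\mu)^2$ has the order of the smaller of
$$\delta^{2(\beta'+r/s)/(\beta'+1)}\mu^{-1}\qquad\text{and}\qquad\delta^{2\gamma'}\mu^{r/t-1}.$$
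Balancing each against $\mu^\beta$ gives the two entries of $\kappa$. Likewise $\|J(S^*S+\mu')^{-1/2}\|^2\asymp(\mu')^{r/s-1}$, so Corollary 1 gives the first entry.

*Example 3.* Let $\mathcal K=(1-\partial^2)^{-1}$ denote convolution with the law of $\epsilon$, and write $g_v=g(v,\cdot)$. Then
$$\mathbb E\{h(B)|U\}=\mathcal Kh,\qquad\mathbb E\{g(A)|U\}=\sum_vp_v\,\mathcal Kg_v .$$
Define $Ng=\sum_v\mathcal K^{-1}(p_v\,\mathcal Kg_v)$. The operator $\mathcal K$ is an isomorphism from the Sobolev space of order $m$ onto that of order $m+2$, and multiplication by $p_v$ is bounded on the latter. So $N$ is bounded at every integer order $m\ge0$.

The density of $A$ is bounded away from zero and $B$ is uniform, so $N$ is bounded from $\mathbb L_2(A)$ to $\mathbb L_2(B)$. By construction, $Ng(B)$ and $g(A)$ have the same conditional mean given $U$. Conditional independence then gives $TN=J$.

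### D.3 Inference

*Proof of Proposition 1.* Condition on the training half. Put $e=\hat g-g_0$, $d=\hat h-h_0$, $u=\hat q-q_0$, and $u'=\hat q'-q_0'$. The primal and dual equations give
$$\begin{aligned}\mathbb E\hat\psi-\theta_0&=-\langle u,Td-Je\rangle-\langle u',Se\rangle\\&=-\langle T^*u,d\rangle-\langle S^*u'-J^*u,e\rangle.\end{aligned}$$
By Theorem 1(a) and Corollary 2, the four residuals $Se$, $Td-Je$, $T^*u$, and $S^*u'-J^*u$ have norms $O_p(\delta_n)$. In addition, $\|e\|+\|d\|=O_p(\delta_n^{\gamma_1})$ and $\|u\|+\|u'\|=O_p(\delta_n^{\gamma_2})$. Using the better of the two lines, the bias is
$$O_p\{\delta_n^{1+\max(\gamma_1,\gamma_2)}\}=o_p(n^{-1/2}).$$

All four estimates are bounded and consistent. So $\hat\psi$ converges in $\mathbb L_2$ to its value $\psi_0$ at the true functions. Chebyshev's inequality on each evaluation half gives $\hat\theta=\mathbb E_n\psi_0+o_p(n^{-1/2})$, and $\hat\sigma^2\to\operatorname{var}(\psi_0)$ in probability. The central limit theorem and Slutsky's lemma complete the proof. ∎
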